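# Optimal-Size Data Loaders and Orthogonal Layers for Hamming-Weight Preserving Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuits of two-qubit Reconfigurable Beam Splitter (RBS) gates preserve the subspace of Hamming weight $k$, of dimension $d=\binom nk$. They have been proposed both to load $d$-dimensional data and to act on it as orthogonal layers. Counting parameters shows that these tasks need at least $d-1$ and $d(d-1)/2$ gates.

We prove that both bounds are attained up to a factor $1+o(1)$, on every connectivity graph where the task is possible at all, uniformly for $3\le k\le n-3$. The circuits are exact and use no ancillas, and only their angles depend on the data. For $k=2$ and $k=n-2$ we attain both bounds up to a constant factor. We also decide when the tasks are possible, by finding the dynamical Lie algebra for every connected graph with at least five vertices. As a corollary, every complex state of Hamming weight $k$ can be prepared with $O(d)$ CNOT gates and no ancillas, even on a line.

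## 1 Introduction

Hamming weight (HW) preserving circuits are attractive for quantum machine learning because the dimension of the space they explore can be tuned. At weight $1$ their cost is well understood: $n-1$ RBS gates load any unit vector of $\mathbb R^n$ [2], and $n(n-1)/2$ gates realize any matrix of $SO(n)$ [3]. Each gate pays for exactly one degree of freedom.

Monbroussou et al. [1] proposed to work at weight $k$, where the same $n$ qubits hold $d=\binom nk$ amplitudes. They asked which hardware graphs admit a data loader, and how to find one. Their algorithms look for a circuit whose Quantum Fisher Information Matrix (QFIM) has rank $d-1$. They present this test as a heuristic, and we show below that it can accept a circuit that is not a loader. They leave the dependence of the dynamical Lie algebra (DLA) on the graph to future work.

The difficulty is that one RBS gate rotates $\binom{n-2}{k-1}$ pairs of amplitudes at once. Control qubits can isolate one pair, but then each amplitude costs many gates, and routing on a sparse graph adds more.

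We show that these costs vanish to leading order. Informally, **whenever a graph admits a data loader at a weight $3\le k\le n-3$, it admits one with $1+o(1)$ RBS gates per amplitude.** The same holds for orthogonal layers, per degree of freedom. Away from $k=n/2$, a line with one extra pendant qubit attached to an inner vertex is asymptotically as good as all-to-all connectivity.

### Related work

The following table lists exact preparations of a general state of weight $k$.

| Work | Gates | Ancillas | Connectivity |
|---|---|---|---|
| Farias et al. [4] | $d-1$ controlled RBS, or $O(kd)$ CNOT | $0$ | all-to-all |
| Luo and Li [5] | $O(d)$ CNOT | $O(n)$ | all-to-all |
| Li et al. [6] | $O(d)$ CNOT | $O(\log k)$ | all-to-all |
| Corollary 1 | $O(d)$ CNOT | $0$ | any connected graph |
| Theorem 2 (real states, $3\le k\le n-3$) | $(1+o(1))d$ RBS | $0$ | any graph admitting a loader |

Bai and Marvian [7] synthesize a weight-preserving unitary supported on $d$ basis states with $O(n^2d^2)$ weight-preserving gates, using one or two ancillas and all-to-all connectivity. They also exhibit a splitting of the half-filled subspace for the XY interaction. For unrestricted states and unitaries, Yuan, Allcock and Zhang [8] showed that connectivity affects the worst-case size by at most a constant factor.

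Brod and Childs [9] proved that the XY interaction has encoded universality on every connected graph other than a path or a cycle. Stergiou and Sawaya [10] proved that RBS gates generate $\mathfrak{so}(d)$ on the complete graph and cannot load all states on a path. They stress that a rank test is only local. Related Lie algebras are classified in [11, 12].

Several ideas in our proofs come from earlier work. Lemma 1 uses the commutator technique of [13, 14] and the $Z$-dressing of generators that also drives [10]. Lemma 2 extends the uniformly controlled gates of Bergholm et al. [15] to a target of any dimension and to any set of control values. Its union and intersection recursion is the one from the proof of the Sauer–Shelah lemma [16].

## 2 Amplitude encoding with one gate per amplitude

We first fix the model. We then determine when a loader exists, bound its size, and describe its construction.

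### 2.1 Exact data loaders

Unless stated otherwise, $G$ is a connected graph on $n\ge5$ qubits and $2\le k\le n-2$. Let $B_k^n$ be the set of $n$-bit strings of weight $k$, and let $V\cong\mathbb R^d$ be its real span. We identify a string with the set of positions of its ones, which we call particles. The complement of $x$ is $\bar x$. All constants in $O(\cdot)$ are absolute.

**Definition 1 (RBS circuit).** On qubits $(u,v)$, put
$$A_{uv}=|10\rangle\langle01|-|01\rangle\langle10|,\qquad R_{uv}(\theta)=e^{\theta A_{uv}}.$$
An RBS circuit on $G$ is a fixed sequence of edges of $G$, each carrying a gate $R_{uv}$ with its own angle. The DLA $\mathfrak g$ is the real Lie algebra generated on $V$ by the $A_{uv}$ with $uv$ an edge.

**Definition 2 (Data loader and orthogonal layer).** A circuit $U(\boldsymbol\theta)$ is a *data loader* if, for some $y\in B_k^n$, every unit vector of $V$ has the form $U(\boldsymbol\theta)|y\rangle$. It is a *full orthogonal layer* if its restriction to $V$ takes every value in $SO(V)$.

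A smooth map into a manifold of higher dimension has an image of measure zero. So a loader needs at least $d-1$ gates, and a full layer at least $d(d-1)/2$. These bounds persist if the sequence of edges may depend on the target, since there are only countably many sequences.

**Example (full QFIM rank is not sufficient).** Take $n=4$ and $k=2$. Apply $R_{23},R_{12},R_{34},R_{23},R_{13}$, in this order, to $|1100\rangle$. The first four gates sweep out a four-dimensional set of unit vectors on which
$$f(\psi)=\psi_{12}\psi_{34}-\psi_{13}\psi_{24}+\psi_{14}\psi_{23}$$
vanishes. The derivative of $f$ along $A_{13}$ is $2(\psi_{23}\psi_{34}-\psi_{12}\psi_{14})$, which is generically nonzero on that set. Hence the QFIM has generic rank $5=d-1$. However, $(|1010\rangle+|0101\rangle)/\sqrt2$ is fixed by $R_{13}$ and has $f=-1/2$, so the circuit never prepares it.

### 2.2 When a data loader exists

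**Theorem 1 (Controllability on every graph).** *Exactly one of the following cases holds.*

1. *$G$ is a path or a cycle. Then $\mathfrak g\cong\mathfrak{so}(n)$, and there is no data loader.*
2. *$G$ is bipartite, has a vertex of degree at least $3$, and $n=2k$.*
   - *If its colour classes have even size, then $\mathfrak g\cong\mathfrak{so}(d/2)\oplus\mathfrak{so}(d/2)$, and there is no data loader.*
   - *If they have odd size, then $\mathfrak g\cong\mathfrak{su}(d/2)$, and a data loader exists.*
3. *In all other cases $\mathfrak g=\mathfrak{so}(d)$, and a data loader exists.*

*A full orthogonal layer exists exactly in case 3.*

The proof is in Appendix B. Case 2 arises because
$$J=X^{\otimes n}\prod_{u\in L}Z_u,\qquad L\text{ a colour class of }G,\tag{1}$$
commutes with every gate and preserves $V$ when $n=2k$. For example, a $4\times4$ grid has no loader of any depth at $k=8$. A $2\times3$ grid has one at $k=3$, although its DLA is not maximal.

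### 2.3 Size of the data loader

Write $\varepsilon_n=\ln\ln n/\ln n$.

**Theorem 2 (Optimal data loaders).** *Suppose that $G$ admits a data loader at weight $k$.*

*(a) If $3\le k\le n-3$, it admits one with $(1+O(\varepsilon_n))\,d$ gates.*

*(b) If $k\ne n/2$, it admits one with $(1+O(\kappa^4\Delta/n))\,d$ gates, where $\kappa=\min(k,n-k)$ and $\Delta$ is the diameter of $G$.*

*In particular, $O(d)$ gates always suffice. The angles are computed from the data with $\mathrm{poly}(d)$ arithmetic and elementary-function operations.*

Part (b) covers $k=2$. It also gives a faster rate when $k$ is fixed, which is the trainable regime of [1]. The relative excess is then $O(1/n)$ on the complete graph and $O(1/\sqrt n)$ on a square grid.

With arbitrary one-qubit gates available, the obstructions of Theorem 1 disappear.

**Corollary 1 (Ancilla-free state preparation).** *On any connected graph, every complex state of weight $k$ can be prepared without ancillas from one-qubit gates and $O(d)$ CNOT gates on edges. If $3\le k\le n-3$, then $(2+O(\varepsilon_n))\,d$ CNOT gates suffice.*

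Both statements are proved in Appendix E.

### 2.4 Building the data loader

Conjugation by $X^{\otimes n}$ negates all angles and exchanges the weights $k$ and $n-k$. We therefore assume $k\le n/2$ in all constructions and proofs. When $G$ has a vertex of degree at least $3$, we fix one and call it $o$.

We build circuits that *unload* a vector, meaning that they send it to a basis state. Reversing such a circuit gives a loader.

The first tool handles one amplitude at a time, and is expensive. Put $E_{xy}=|x\rangle\langle y|-|y\rangle\langle x|$. We call $e^{\theta E_{xy}}$ a *two-level rotation*. In case 2 of Theorem 1, put $F_{xy}=E_{xy}+JE_{xy}J^{-1}$.

**Lemma 1 (Two-level rotations).** *Let $x\neq y$ be in $B_k^n$.*

*(a) Let $k<n/2$. If the ball of radius $\rho$ around $o$ contains $x\cup y$ and has at least $2k+1$ vertices, then $e^{\theta E_{xy}}$ is realized on $V$ by $O(k^3\rho)$ gates.*

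*(b) If $k=n/2$ and $G$ is not bipartite, then $e^{\theta E_{xy}}$ is realized by $O(n^4)$ gates.*

*(c) If $k=n/2$, $G$ is bipartite and $y\ne\bar x$, then $e^{\theta F_{xy}}$ is realized by $O(n^4)$ gates.*

*In each case the sequence of edges is independent of $\theta$, and the generator lies in $\mathfrak g$.*

The proof is in Appendix A.

The second tool is cheap. Let $H$ be a connected set of $b$ qubits, with a distinguished qubit $p$ called its *port*. Root a spanning tree of $H$ at $p$. A *ladder* applies one gate on each of the $b-1$ tree edges, from the leaves to the root. On the one-particle space $\mathbb R^H$, each gate can be set to cancel the amplitude of the child. So a ladder can send any given vector to a multiple of the coordinate vector $e_p$. This is the unary loader of [2], run backwards.

Let $\sigma$ be the reflection of $\mathbb R^H$ that negates $e_p$. Consider words whose letters are ladders, each with its own angles, and symbols $\sigma_1,\dots,\sigma_m$. For $z\in\{0,1\}^m$, let $U(z)$ be the matrix obtained by reading $\sigma_i$ as $\sigma^{z_i}$. The ladders do not depend on $z$. Let $\pi_i$ delete the first $i$ coordinates of a string.

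**Lemma 2 (Multiplexed unary loader).** *For every nonempty $\mathcal X\subseteq\{0,1\}^m$ there is a word with exactly $|\mathcal X|$ ladders such that:*

*(a) for any vectors $\psi_z\in\mathbb R^H$, $z\in\mathcal X$, the angles can be chosen so that $U(z)\psi_z\in\mathbb Re_p$ for all $z\in\mathcal X$;*

*(b) for each $0\le i\le m$, the word has fewer than $|\pi_i\mathcal X|$ letters $\sigma_\ell$ with $\ell>i$.*

The proof is in Appendix C. Each ladder gate removes one amplitude, and only one controlled reflection is needed per ladder. By part (b), distant control qubits are used rarely if we list them last.

These tools are combined as follows.

> **Algorithm 1 (Unloading a vector of weight $k$).**
> 1. Choose disjoint blocks of $b$ qubits, and a connected set $H$ of $b$ qubits whose port is near $o$.
> 2. For each block in turn, move it into $H$. Use ladders to remove the amplitudes of strings having exactly one particle in the block, away from the port. Move the block back.
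> 3. Remove the few remaining amplitudes by two-level rotations.

In step 2 the ladders scramble the strings that have several particles in the current block. This does no harm, because the zeros already created are determined by the earlier blocks, whose bits are left unchanged.

For use in Section 3, we analyse a version that acts separately on several parts of the basis.

**Proposition 1 (Unloading by classes).** *Let $3\le k\le n/2$, assume case 3 of Theorem 1, and let $n$ exceed an absolute constant. Put $M=2\lceil\ln n\rceil$. There is a partition of $B_k^n$ into classes $S_1,\dots,S_M$ of size at most $2d/M$, with spans $V_i$ and representatives $y_i\in S_i$, that has the following property.*

*For every $\Lambda\subseteq\{1,\dots,M\}$ there is a circuit $U_\Lambda$ with at most*
$$\sum_{i\in\Lambda}|S_i|+O(\varepsilon_nd)$$
*gates. Given any $\psi_i\in V_i$ for $i\in\Lambda$, its angles can be chosen so that it preserves each of $V_1,\dots,V_M$ and maps each $\psi_i$ to a multiple of $|y_i\rangle$.*

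The proof is in Appendix D.

## 3 Orthogonal layers of optimal size

The second block of the architecture in [1] is a trainable orthogonal layer. The next theorem extends the gate count of the weight-one pyramid circuit [3] to higher weights, asymptotically.

**Theorem 3 (Optimal orthogonal layers).** *Suppose that $G$ admits a full orthogonal layer at weight $k$. Then it admits one with $O(d^2)$ gates. If $3\le k\le n-3$, it admits one with*
$$(1+O(\varepsilon_n))\,\frac{d(d-1)}2$$
*gates.*

The proof is in Appendix F. It uses Proposition 1 to cancel the entries below the diagonal blocks, at about one gate per entry. The $M$ diagonal blocks contain only $O(d^2/M)$ parameters, and are then treated together.

## 4 Discussion

For $3\le k\le n-3$, connectivity decides whether an RBS circuit can be fully expressive. It has no effect on the leading term of the number of gates required, which is the dimension of the target manifold.

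Several questions remain open. We do not know whether exactly $d-1$ gates can suffice. At $k=2$ we obtain the sharp constant only for loaders, and only on graphs of diameter $o(n)$. The uniform rate $\varepsilon_n$ is meaningful only for very large $n$, so Theorem 2(b) is the relevant statement for small weights. We have not optimized depth. Finally, our angles are computed directly, and we make no claim about finding them by gradient descent.

## Appendix A. Proof of Lemma 1

We write $Z_I=\prod_{u\in I}Z_u$, and we describe a diagonal operator by its value on $|x\rangle$. The *cost* of an operation is its number of RBS gates.

### A.1 Exchanges and sign gates

Direct inspection gives $R_{sv}(\pi/2)=\mathrm{SWAP}_{sv}\,\mathrm{CZ}_{sv}\,Z_s$ and $R_{sv}(\pi)=Z_sZ_v$. Hence, for distinct $u,s,v$,
$$R_{sv}(\pm\tfrac\pi2)\,A_{us}\,R_{sv}(\pm\tfrac\pi2)^{-1}=\mp Z_sA_{uv}.\tag{A.1}$$
Iterate this along a path from $u$ to $v$ with interior $I$. It follows that $e^{\theta Z_IA_{uv}}$ costs $2|I|+1$ gates, and that $Z_IA_{uv}\in\mathfrak g$.

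Let $\hat A_{uv}=Z_IA_{uv}$ for a fixed shortest path. The operator $e^{(\pi/2)\hat A_{uv}}$ is $\mathrm{SWAP}_{uv}$ times a diagonal matrix of signs. We call it an *exchange*. Conjugating a diagonal operator by an exchange just swaps the labels $u$ and $v$.

For four distinct qubits, define the *sign gate*
$$D(uv;st)=(-1)^{(x_u+x_v)(x_s+x_t)}.$$
Let $u,s,v$ be three neighbours of $o$. The rotations generated by $Z_oA_{us}$, $Z_oA_{sv}$ and $Z_oA_{uv}$ cost three gates each. By (A.1), conjugating $Z_oA_{us}$ by $e^{(\pi/2)Z_oA_{sv}}$ gives $-Z_sA_{uv}$. Therefore
$$e^{(\pi/2)Z_oA_{uv}}\,e^{-(\pi/2)Z_sA_{uv}}=D(uv;os)$$
costs $O(1)$ gates. Conjugating by at most four exchanges, we obtain:

> **(A.2)** A sign gate on four qubits within distance $\rho$ of $o$ costs $O(\rho)$ gates.

Now suppose that $G$ has an odd cycle. Let $uv$ be one of its edges and $I$ the set of its other vertices, so that $|I|$ is odd. Then
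$$e^{(\pi/2)A_{uv}}e^{-(\pi/2)Z_IA_{uv}}=(-1)^{(x_u+x_v)\sum_{s\in I}x_s}.$$
Multiplying by sign gates removes the elements of $I$ two at a time, until one remains. After exchanges, we obtain:

> **(A.3)** If $G$ is not bipartite, then $(-1)^{(x_u+x_v)x_s}$ costs $O(n^2)$ gates for any distinct $u,v,s$.

### A.2 Parity controls

Let $\Pi',\Pi''$ be diagonal projectors that do not involve $u$ or $v$. Let $e\notin\{u,v\}$, and put $\Gamma=1-\Pi''+\Pi''Z_uZ_e$. Then $\Gamma\hat A_{uv}\Gamma=(1-2\Pi'')\hat A_{uv}$, so
$$e^{\theta\Pi'\Pi''\hat A_{uv}}=e^{\frac\theta2\Pi'\hat A_{uv}}\;\Gamma\;e^{-\frac\theta2\Pi'\hat A_{uv}}\;\Gamma .\tag{A.4}$$
Reversing the sign of the second angle on the right replaces $\Pi''$ by $1-\Pi''$ on the left.

Take distinct qubits $u,v,r$ and a set $Y$ of $m\ge1$ further qubits. Assume that they all lie in a ball of radius $\rho$ around $o$ with at least five vertices. Let $\Pi$ project onto prescribed values of the parities $x_c\oplus x_r$ for $c\in Y$. We claim that
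$$e^{\theta\Pi\hat A_{uv}}\ \text{ costs }O(m^2\rho)\text{ gates.}\tag{A.5}$$

If $Y=\{c\}$, choose a fifth qubit $e$ in the ball. Apply (A.4), or its variant, with $\Pi'=1$ and $\Gamma=D(ue;cr)$.

If $m\ge2$, split $Y$ as evenly as possible into $Y'$ and $Y''$, with projectors $\Pi'$ and $\Pi''$, and choose $e\in Y'$. Then $\Gamma=e^{\pi\Pi''\hat A_{ue}}$. So all four factors in (A.4) are operations of the same kind, with at most $\lceil m/2\rceil$ parity controls. The cost is at most $4^{\lceil\log_2m\rceil}O(\rho)$, which proves (A.5).

### A.3 Isolating two basis states

First let $x=T\cup\{u\}$ and $y=T\cup\{v\}$, with $|T|=k-1$. Choose $r\in T$.

Suppose $k<n/2$. Choose a set $T_0$ of $k$ qubits in the ball, disjoint from $x\cup y$. Let $\Pi$ require that the bits of $T$ equal $x_r$ and that the bits of $T_0$ differ from $x_r$. The operator $\hat A_{uv}$ vanishes unless exactly one of $u,v$ is occupied. The other $k-1$ particles cannot fill $T_0$, so on the range of $\Pi$ they fill $T$. Thus $\Pi\hat A_{uv}=\pm E_{xy}$ on $V$, and the rotation costs $O(k^2\rho)$.

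Suppose $k=n/2$. Use the same $\Pi$, with $T_0$ the complement of $x\cup y$. Now either $T$ or $T_0$ can be filled, so $\Pi\hat A_{uv}=\pm E_{xy}\pm E_{\bar x\bar y}$ on $V$. The rotation costs $O(n^3)$.

- If $G$ is not bipartite, apply (A.4) with $\Pi'=\Pi$, with $\Pi''$ the projector onto $x_r=1$, and with $\Gamma$ from (A.3). This leaves $\pm E_{xy}$.
- If $G$ is bipartite, both $X^{\otimes n}$ and $Z_L$ anticommute with every edge generator. So every circuit commutes with $J$. Since $J|x\rangle=\pm|\bar x\rangle$, the generator must be $\pm F_{xy}$.

For general $x$ and $y$, choose subsets $x=y_0,y_1,\dots,y_m=y$ of $x\cup y$, each obtained from the previous one by moving a particle, with $m=|x\setminus y|\le k$. The rotations by $\pi/2$ for the pairs $(y_1,y_2),\dots,(y_{m-1},y_m)$ carry $|y_1\rangle$ to $\pm|y\rangle$ and fix $|x\rangle$. In case (c), they fix $|x\rangle$ because $m<k$, so that no $y_i$ equals $\bar x$.

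Conjugating the rotation for $(x,y_1)$ by this product gives the required operation. The cost is multiplied by at most $2k$.

Every generator above was obtained from edge generators by linear combinations and conjugations by circuits. It therefore lies in $\mathfrak g$. ∎

## Appendix B. Proof of Theorem 1

A connected graph with no vertex of degree at least $3$ is a path or a cycle.

**Case 1.** For a path, the Jordan–Wigner transformation identifies $V$ with $\bigwedge^k\mathbb R^n$, and the $A_{u,u+1}$ with the standard generators of $\mathfrak{so}(n)$. This algebra is simple for $n\ge5$, so it acts faithfully.

For a cycle, the extra generator satisfies $A_{1n}=(-1)^{k-1}Z_2\cdots Z_{n-1}A_{1n}$ on $V$. By Appendix A.1 it already lies in the DLA of the path.

In both cases only decomposable $k$-vectors can be reached from a basis state. For $2\le k\le n-2$, not every $k$-vector is decomposable.

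**Case 3.** By Lemma 1(a,b), $\mathfrak g$ contains every $E_{xy}$. Ordinary Givens elimination with two-level rotations gives a loader and a full layer.

**Case 2.** The operator $J$ is orthogonal, maps $|x\rangle$ to $\pm|\bar x\rangle$, and satisfies $J^2=(-1)^{|L|}$. Its commutant $\mathfrak c$ in $\mathfrak{so}(V)$ contains $\mathfrak g$ and is spanned by the $F_{xy}$. By Lemma 1(c), $F_{xy}\in\mathfrak g$ whenever $y\ne\bar x$. Since $J$ is not a scalar, no full layer exists.

If $|L|$ is even, then $J$ is a symmetric involution of trace zero, and $F_{x\bar x}=0$. Hence $\mathfrak g=\mathfrak c\cong\mathfrak{so}(d/2)\oplus\mathfrak{so}(d/2)$. The quantity $\langle\psi|J|\psi\rangle$ is conserved and vanishes on basis states. So the eigenvectors of $J$ cannot be loaded.

If $|L|$ is odd, regard $J$ as multiplication by $i$. One string from each complementary pair gives an orthonormal basis of $V\cong\mathbb C^{d/2}$. For distinct members $x,y$ of this basis, $F_{xy}$ and $F_{x\bar y}$ are, up to sign, the complex matrices
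$$|x\rangle\langle y|-|y\rangle\langle x|\qquad\text{and}\qquad i\,(|x\rangle\langle y|+|y\rangle\langle x|).$$
Such matrices generate $\mathfrak{su}(d/2)$. An edge generator never connects $x$ to $x$ or to $\bar x$, so it has zero diagonal in this basis. Hence $\mathfrak g=\mathfrak{su}(d/2)$.

By Euler angles, three rotations from Lemma 1(c) realize any element of $SU(2)$ on $\mathbb C|x\rangle\oplus\mathbb C|y\rangle$. In particular:

> **(B.1)** With $O(n^4)$ gates we can move the whole component on $\{y,\bar y\}$ to $x$, leaving a nonnegative real coefficient there.

Doing so for every complementary pair other than $\{x,\bar x\}$ unloads any vector. ∎

## Appendix C. Proof of Lemma 2

We use induction on $m$. For $m=0$, one ladder suffices. Since only the lines $\mathbb R\psi_z$ matter, we may assume that every $\psi_z$ is a unit vector, and we may change its sign.

For $m\ge1$ and $a\in\{0,1\}$, put $\mathcal X_a=\{t\in\{0,1\}^{m-1}:(t,a)\in\mathcal X\}$. Write $\mathcal X_\cap=\mathcal X_0\cap\mathcal X_1$ and $\mathcal X_\cup=\mathcal X_0\cup\mathcal X_1$.

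If $\mathcal X_\cap$ is empty, the word for $\mathcal X_\cup$ has all the required properties. Otherwise let $U_\cap$ and $U_\cup$ be the words for the two sets, and take
$$U=U_\cup\;\sigma_m\;U_\cap .$$
This word has $|\mathcal X_\cup|+|\mathcal X_\cap|=|\mathcal X|$ ladders.

**Part (a).** For $t\in\mathcal X_\cap$, choose signs so that $\langle\psi_{t0},\psi_{t1}\rangle\le0$. Then $\psi_{t0}-\psi_{t1}$ is nonzero and orthogonal to $\psi_{t0}+\psi_{t1}$. By induction, set the angles of $U_\cap$ so that
$$U_\cap(t)(\psi_{t0}-\psi_{t1})\in\mathbb Re_p\qquad(t\in\mathcal X_\cap).$$
The reflection $\sigma$ negates this vector and fixes $U_\cap(t)(\psi_{t0}+\psi_{t1})$. Therefore
$$\sigma\,U_\cap(t)\psi_{t1}=U_\cap(t)\psi_{t0}.$$
So, for $(t,a)\in\mathcal X$, the vector $\sigma^aU_\cap(t)\psi_{ta}$ depends only on $t\in\mathcal X_\cup$. By induction, $U_\cup$ can send all these vectors to $\mathbb Re_p$.

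**Part (b).** This is trivial for $i=m$. For $i<m$, the number of letters with index above $i$ is at most
$$\begin{aligned}(|\pi_i\mathcal X_\cap|-1)+1+(|\pi_i\mathcal X_\cup|-1)&\le|\pi_i\mathcal X_0\cap\pi_i\mathcal X_1|+|\pi_i\mathcal X_0\cup\pi_i\mathcal X_1|-1\\&=|\pi_i\mathcal X|-1.\end{aligned}$$
∎

## Appendix D. Proof of Proposition 1

### D.1 Layout

**Lemma D1 (Hub and cache).** *Let $1\le w\le b$ be integers with $n\ge4b^2/w$. There are a connected set $H$ of $b$ vertices, a port $p\in H$, and a set $C$ of $w$ vertices disjoint from $H$, such that $C\cup\{p\}$ lies within distance $2w$ of $o$.*

*Proof.* Suppose that the ball of radius $2w$ has at least $b+w$ vertices. List the vertices by distance from $o$. Take the first $b$ as $H$, the next $w$ as $C$, and $p=o$.

Otherwise the ball has fewer than $2b\le n/2$ vertices. Some sphere of radius $t\in\{w+1,\dots,2w\}$ then has at most $2b/w$ vertices. In a breadth-first tree rooted at $o$, every vertex outside the ball descends from this sphere. So some $p$ on the sphere has at least $nw/(4b)\ge b$ descendants. Take for $H$ a subtree of size $b$ rooted at $p$, and for $C$ any $w$ proper ancestors of $p$. ∎

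We call $H$ the *hub* and $C$ the *cache*. In each of the two regimes below, we choose $b$, $w$ and disjoint *blocks* $K_1,\dots,K_N$ of $b$ qubits outside $H$. Let $Q$ be the set of qubits in no block.

A *cell* consists of all strings of $B_k^n$ with a given restriction to $Q$ and a given weight in each block. We will check that every cell has at most $d/M$ strings. To form the classes, start from $M$ distinct cells, with one representative $y_i$ in each. Then add the other cells one at a time, always to a smallest class. The resulting classes have size at most $2d/M$.

A *fibre* of $K_j$ is a set $\{T\cup\{v\}:v\in K_j\}$, where $T$ is a $(k-1)$-set disjoint from $K_j$. Each fibre lies in one cell. An operation is *local to $K_j$* if it commutes with $Z_u$ for every $u\notin K_j$. Such an operation preserves the span of each cell and of each fibre of $K_j$.

We process the blocks in order. Stage $j$ begins by exchanging $K_j$ with $H$ qubit by qubit, and ends by inverting these exchanges. The qubit of $K_j$ that is exchanged with $p$ is the port of $K_j$. Exchanges are signed permutations of the basis, and angles are always computed from the amplitudes in the current frame. Seen in the original frame, a ladder on $H$ during stage $j$ is local to $K_j$. All block exchanges together cost $O(n^2)$, which is $O(d/n)$ because $3\le k\le n/2$.

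Every operation below preserves each $V_i$ in the original frame. It is therefore enough to bring the single vector $\psi=\sum_{i\in\Lambda}\psi_i$ into the span of the $|y_i\rangle$. We write $S_\Lambda=\bigcup_{i\in\Lambda}S_i$.

### D.2 Small weights: $3\le k\le n^{1/200}$

Take $b=\lfloor n^{2/3}\rfloor$ and $w=\lfloor n^{3/5}\rfloor$, so that Lemma D1 applies. Form as many blocks as possible outside $H\cup C$. Then $|Q|\le3b$.

The strings of one cell are subsets of a common set of at most $kb$ qubits. So a cell has at most $(kb/n)^kd\le d/M$ strings. Fix $P\subseteq C$ of size $k+M\le w/2$, and let $y_1,\dots,y_M$ be distinct $k$-subsets of $P$. Each is a cell by itself.

**Caching.** We must avoid paying for long-distance routing once per fibre. Cut $\{1,\dots,n\}$ into $O(n/w)$ intervals of length at most $w/8$. For $s\in\{2,3\}$, group the sets of size $k-3+s$ according to their $k-3$ smallest elements and the intervals containing their other $s$ elements. The number of groups is
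$$\binom n{k-3}\,O(n/w)^s=O\!\left(\frac{k^3d}{n^3}\Big(\frac nw\Big)^s\right).\tag{D.1}$$
The union of the sets in one group has at most $k+3w/8\le w/2$ elements. To *cache* a group, exchange those elements of this union that lie outside $C$ with qubits of $C\setminus P$ outside the union. Doing and undoing this costs $O(wn)$, and it does not move $P$.

**Stage $j$.** Consider the fibres of $K_j$ contained in $S_\Lambda$ in which no earlier block has weight one. After the block exchange, they have the form $\{T\cup\{v\}:v\in H\}$. Cache the sets $T$ that occur, one group at a time. This does not move $H$. For each $T$ in the cached group, do the following.

1. Apply a ladder that concentrates the amplitudes of its fibre on $T\cup\{p\}$.
2. Apply a two-level rotation that moves this amplitude to the representative $y_i$ of the same class.

By Lemma 1(a) with $\rho=2w$, the second step costs $O(k^3w)$.

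An emptied fibre stays empty for the rest of the stage. Indeed, ladders preserve its span, and later two-level rotations do not involve its strings. After stage $j$, the vector vanishes on every string in which one of $K_1,\dots,K_j$ has weight one. These strings form a union of cells containing no $y_i$, so later stages preserve these zeros.

The treated fibres are disjoint subsets of $S_\Lambda$. Each has $b$ strings and uses $b-1$ ladder gates. So the ladders cost at most $|S_\Lambda|$ in total, and the two-level rotations cost $O(k^3wd/b)$. By (D.1) with $s=2$, caching costs $O(k^3nd/(bw))$ over all $N\le n/b$ stages.

**The remaining strings.** Only strings with no block of weight one remain. To count them, draw $k$ distinct qubits in random order. Call a draw bad if it lands in $Q$ or in a block that has already been hit. Given the past, this has probability $O(kb/n)$.

A remaining string requires at least $\lceil k/2\rceil\ge2$ bad draws. By a union bound over pairs of draws, $O(k^4b^2d/n^2)$ strings remain.

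Cache these strings group by group, now with $s=3$. Move the amplitude of each one in $S_\Lambda$, other than the representatives, to the representative of its class. Caching costs $O(k^3nd/w^2)$ in total, and each rotation costs $O(k^3w)$.

The total cost beyond $|S_\Lambda|$ is
$$d\cdot O\!\left(\frac1n+\frac{k^3w}b+\frac{k^3n}{bw}+\frac{k^3n}{w^2}+\frac{k^7wb^2}{n^2}\right)=O(k^7n^{-1/15}d)=O(\varepsilon_nd).$$

### D.3 Large weights: $n^{1/200}<k\le n/2$

Put $\mu=k/n$ and $\lambda=(\ln k)/(4\mu)$. Choose
$$b\in\{\lfloor\lambda\rfloor-1,\lfloor\lambda\rfloor\}\ \text{ with }\ n-b\ne2(k-1),\qquad w=\left\lceil\frac{2\ln\ln k}\mu\right\rceil.\tag{D.2}$$
For large $n$ we have $3\le w\le b=o(n)$ and $4b^2/w\le n$, so Lemma D1 applies.

List the qubits outside $H$ as $c_1,\dots,c_{n-b}$, by distance from $o$. The distance of $c_i$ is at most $2w$ when $i\le w$, and at most $b+i$ for every $i$. Choose $N=\lfloor n/(4b)\rfloor$ blocks among the $c_i$ with $i>n/4$.

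**A counting bound.** Let $\mathbb P$ make the $n$ bits independent, each equal to one with probability $\mu$. If an event $\mathcal E$ depends on at most $n/2$ bits, then
$$|\mathcal E\cap B_k^n|=O(d\,\mathbb P(\mathcal E)).\tag{D.3}$$
Indeed, the weight of the other bits is binomial with variance at least $k/4$, so it takes each value with probability $O(k^{-1/2})$. By Stirling's formula, the total weight equals $k$ with probability $\Omega(k^{-1/2})$. Conditioning on that weight gives the uniform distribution on $B_k^n$, and (D.3) follows.

A cell prescribes at least $\lfloor n/2\rfloor$ bits. So it has $O(de^{-k/3})$ strings, which is at most $d/M$.

Call a block *off-port* in a string if it holds exactly one particle and that particle is not on its port. Since $1-\mu\ge e^{-2\mu}$, this has probability
$$q=(b-1)\mu(1-\mu)^{b-1}\ge(b-1)\mu k^{-1/2}.$$
In particular, $Nq\ge\sqrt k/16$.

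**Stage $j$.** Consider the fibres of $K_j$ contained in $S_\Lambda$ in which no earlier block is off-port. Skip the stage if there are none. After the block exchange, these fibres are labelled by a set $\mathcal T_j$ of strings of weight $k-1$ on $c_1,\dots,c_{n-b}$.

Define the control variables $z_i=x_{c_i}\oplus x_{c_1}$. They determine a label up to complementation. By (D.2), the complement of a label has the wrong weight. So $\mathcal T_j$ is in bijection with a set $\mathcal X_j$ of control strings. Moreover $|\pi_i\mathcal X_j|\le2|\pi_i\mathcal T_j|$, because $\pi_iz$ is determined by $\pi_ix$ and $x_{c_1}$.

Apply the word of Lemma 2 for $\mathcal X_j$. Its ladders act by the same matrices on all fibres. The letter $\sigma_1$ is trivial, since $z_1=0$. For $i\ge2$, implement $\sigma_i$ by the sign gate $D(pe;c_ic_1)$, where $e\in\{c_2,c_3\}\setminus\{c_i\}$. On each fibre this gate equals $\sigma^{z_i}$ up to an overall sign, which does not affect Lemma 2(a).

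Each treated fibre is thereby concentrated on its port. The stage is local to $K_j$, so it preserves the zeros on strings in which an earlier block is off-port. By induction, after stage $j$ the vector vanishes on every string in which one of $K_1,\dots,K_j$ is off-port.

Each treated fibre uses $b-1$ ladder gates and contains $b-1$ strings whose first off-port block is $K_j$. Hence all ladders together cost at most $|S_\Lambda|$.

**Cost of the sign gates.** Let $\nu_i$ count the letters $\sigma_\ell$ with $\ell>i$, over all stages. We claim that
$$\nu_i=O(e^{-\mu i/2}\,d/b)\qquad(0\le i\le n/4).\tag{D.4}$$

Complete each element of $\pi_i\mathcal T_j$ to a string of weight $k$ as follows. Put a single particle in the current block, on its port. Put the pattern $1^t0^{i-t}$ on $c_1,\dots,c_i$, where $t$ is forced by the weight. This map is injective.

The qubits $c_1,\dots,c_i$ lie in no block and are not moved by the exchange. In the original frame, the completed strings therefore satisfy three conditions on disjoint sets of bits:

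- none of $K_1,\dots,K_{j-1}$ is off-port;
- $K_j$ holds a single particle, on its port;
- the bits $c_1,\dots,c_i$ have the form $1^t0^{i-t}$ for some $t$.

At most $n/2$ bits are involved, so (D.3) gives
$$|\pi_i\mathcal T_j|=O\!\left(d\,(1-q)^{j-1}\,\frac q{b-1}\,\sum_{t=0}^i\mu^t(1-\mu)^{i-t}\right).$$
The last sum is at most $2e^{-\mu i}$ if $\mu\le1/3$, and at most $(i+1)e^{-\mu i}$ if $1/3\le\mu\le1/2$. In both cases it is $O(e^{-\mu i/2})$. Now sum over $j$, using $\sum_j(1-q)^{j-1}q\le1$, and apply Lemma 2(b). This proves (D.4).

By (A.2), the letter $\sigma_\ell$ costs $O(w)$ if $\ell\le w$, and $O(b+\ell)$ otherwise. For $i>n/4$ we use $\nu_i\le\nu_{\lfloor n/4\rfloor}$. The total cost of the sign gates is then
$$O\Big(w\nu_0+b\nu_w+\sum_{i\ge w}\nu_i\Big)=d\cdot O\!\left(\frac wb+e^{-\mu w/2}+\frac1{\mu b}+ne^{-k/8}\right).$$
By (D.2) and $k>n^{1/200}$, this is $O(d\ln\ln k/\ln k)=O(\varepsilon_nd)$.

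**The remaining strings.** By (D.3), the number of strings with no off-port block is
$$O(d(1-q)^N)=O(de^{-\sqrt k/16}).\tag{D.5}$$
Move the amplitude of each such string in $S_\Lambda$, other than the representatives, to the representative of its class. By Lemma 1(a,b), each rotation costs $O(n^4)$. Since $k>n^{1/200}$, the total is $o(\varepsilon_nd)$.

In both regimes the sequence of edges depends only on $G$, $k$ and $\Lambda$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** For bounded $n$, use the loaders of Appendix B and adjust the constant. Now let $n$ be large.

In case 3 of Theorem 1, apply Proposition 1 with $\Lambda=\{1,\dots,M\}$. Then use $M-1$ two-level rotations to reach $|y_1\rangle$. By Lemma 1, each costs
$$O(k^3n)=O(d/n^2).\tag{E.1}$$
Here we used $d\ge\binom n3$ for $k\le5$, and $d\ge\binom n6$ for $k\ge6$.

In the odd part of case 2, run the stages of Appendix D.3 with $S_\Lambda=B_k^n$. They use only ladders, exchanges and four-qubit sign gates, all of which are available on bipartite graphs. Then remove the remaining strings, counted in (D.5), by (B.1). Apply (B.1) at least once, so that the final coefficient is $1$. The gate count obeys the same bound.

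**Theorem 2(b).** Number the vertices by distance from $o$, so that each set $\{1,\dots,m\}$ is connected. Let $y$ consist of the last $k$ vertices. The sets
$$\Phi_T=\{T\cup\{v\}:v<\min T\},\qquad T\subseteq\{2,\dots,n\},\quad|T|=k-1,$$
partition $B_k^n$. There are $kd/n$ of them. Treat them in increasing order of $m=\min T-1$. The last one contains $y$.

For each $T$, apply a ladder on $\{1,\dots,m\}$ that concentrates $\Phi_T$ on $T\cup\{m\}$. Then move this amplitude to $y$ by a two-level rotation. For the last $T$ we have $T\cup\{m\}=y$. There we omit the rotation and let the ladder make the coefficient positive.

A ladder on $\{1,\dots,m\}$ preserves the span of each $\Phi_{T'}$ with $\min T'=m+1$. It also preserves the span of all strings with at least two particles in $\{1,\dots,m\}$, and these are exactly the strings treated at smaller values of $m$. So no zero is lost.

The ladders cost at most $d$. By Lemma 1(a), the rotations cost $O(k^3\Delta)\cdot kd/n$.

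In all these constructions, each variable angle is given by an explicit rule applied to vectors obtained by simulating part of the circuit. This takes $\mathrm{poly}(d)$ operations. ∎

**Corollary 1.** An RBS gate needs two CNOT gates and some one-qubit gates [4]. The assumptions on $G$ beyond connectedness served only to build the gates in (A.2) and (A.3). These gates are products of at most four CZ gates, so with SWAP routing they cost $O(\rho)$ CNOT gates on any connected graph. We may therefore choose $o$ arbitrarily and always proceed as in case 3.

For complex amplitudes, precede each ladder gate and each two-level rotation by a one-qubit phase gate that aligns the two amplitudes being merged. Phase gates are diagonal, so they preserve all zeros and all cells. In Appendix C, choose the phase of $\psi_{t1}$ so that $\langle\psi_{t0},\psi_{t1}\rangle$ is real and nonpositive. The rest of that proof is unchanged over $\mathbb C$.

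The weights $1$ and $n-1$ need only one ladder. The weights $0$ and $n$, and the values $n\le4$, are trivial. ∎

## Appendix F. Proof of Theorem 3

We are in case 3 of Theorem 1, and we may assume that $n$ is large. Given $W\in SO(V)$, we reduce it to the identity by multiplying on the left by a fixed circuit with suitable angles. We keep writing $W$ for the current matrix. First let $k\ge3$, and take the classes of Proposition 1, with $d_i=|S_i|$.

### F.1 Reduction to block-diagonal form

Suppose that $W$ preserves $V_1,\dots,V_{i-1}$. Then $WV_i\subseteq V_i\oplus\dots\oplus V_M$. We run $d_i$ rounds. Each consists of $U_{\{i,\dots,M\}}$, followed by two-level rotations between $y_i$ and each $y_j$ with $j>i$. All these operations preserve $V_1,\dots,V_{i-1}$.

Let $V'=WV_i\cap V_i$. If $V'=V_i$, choose any angles that preserve all classes.

Otherwise choose a unit vector $\varphi\in WV_i$ orthogonal to $V'$, and write $\varphi=\sum_{j\ge i}\varphi_j$ with $\varphi_j\in V_j$. Then $\varphi_i\perp V'$. Choose a unit vector $\psi_i\in V_i$ orthogonal to $V'$ such that $\varphi_i\in\mathbb R\psi_i$, and put $\psi_j=\varphi_j$ for $j>i$.

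Set $U=U_{\{i,\dots,M\}}$ for these vectors. Then $U\varphi$ lies in the span of $|y_i\rangle,\dots,|y_M\rangle$. Also, $UV'$ is a subspace of $V_i$ orthogonal to $|y_i\rangle=\pm U\psi_i$. The two-level rotations can send $U\varphi$ to $\pm|y_i\rangle$, and they fix $UV'$. So the round increases $\dim(WV_i\cap V_i)$.

After $d_i$ rounds, $W$ preserves $V_i$. By (E.1), the cost over all $i$ is at most
$$\sum_id_i\Big(\sum_{j\ge i}d_j+O(\varepsilon_nd)\Big)=\frac{d^2}2+\frac12\sum_id_i^2+O(\varepsilon_nd^2)=\frac{d^2}2+O(\varepsilon_nd^2),$$
since $\sum_id_i^2\le2d^2/M$.

### F.2 The diagonal blocks

Now $W=\bigoplus_iW_i$, and an even number of the $W_i$ have determinant $-1$. Rotations by $0$ or $\pi$ between $y_i$ and $y_{i+1}$, for $i=1,\dots,M-1$, make all determinants equal to $1$.

Let $h$ be the least even integer with $h\ge2d/M$. Each $W_i^{-1}$ is a product of an even number of reflections, at most $d_i$ in number. Padding with pairs of equal reflections, we write it as a product of exactly $h$. So it suffices to perform $h$ rounds, each applying one prescribed reflection in every $V_i$.

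Let $\psi_i\in V_i$ be the unit normals in one round, and set $U=U_{\{1,\dots,M\}}$ for them. Let $\Sigma$ negate $|y_1\rangle,\dots,|y_M\rangle$ and fix all other basis states. Since $M$ is even, $\Sigma$ is a product of $M/2$ two-level rotations by $\pi$. The operator $U^{-1}\Sigma U$ applies the required reflections and costs $O(d)$.

All $h$ rounds cost $O(d^2/M)=O(\varepsilon_nd^2)$. This proves the theorem for $k\ge3$.

### F.3 Weight two

Number the vertices as in the proof of Theorem 2(b), and let $y=\{n-1,n\}$. The other strings are partitioned into the sets
$$\Phi_t=\{\{v,t\}:v\le\min(t-1,n-2)\},\qquad2\le t\le n.$$
A ladder on the first $\min(t-1,n-2)$ vertices fixes $|y\rangle$. It can send any vector $\varphi_t$ supported on $\Phi_t$ to a multiple of a fixed basis state. Conjugating a two-level rotation by this ladder gives any rotation in the plane of $\varphi_t$ and $|y\rangle$, at cost $O(n)$.

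Treat the columns $W|x\rangle$ with $x\ne y$ in a fixed order. Let $\varphi_t$ be the component of the current column on $\Phi_t$. Rotate each $\varphi_t$ into $|y\rangle$, using angle zero if $\varphi_t=0$. Then rotate the resulting vector $\pm|y\rangle$ to $|x\rangle$.

The basis states treated earlier are orthogonal to the current column, hence to every $\varphi_t$. They also differ from $x$ and $y$, so they stay fixed. The last column is correct because $\det W=1$. Each column costs $O(n^2)=O(d)$, which gives $O(d^2)$ gates in total. ∎
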